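# The Reach of a Possibility in Algorithmic Fairness: How Much Information Reconciles Calibration and Equal Error Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Vijaykumar showed that a calibrated score can lead a self-interested decision-maker to equal error rates when the outcome and the decision are binary. We determine what information this takes for any outcome space, any finite number of groups, and any number $N$ of actions. The two criteria can be reconciled for every loss function if and only if each group's features are at least as informative as every $N$-state automaton that reads only protected attributes. The same theorem says exactly when fair use of one dataset always does as well as unconstrained use of another. For finitely many outcomes we reduce the condition, nearly sharply, to pairs of outcomes. As a result, $n$ conditionally i.i.d. features support $Cn+O(\log n)$ actions, for an explicit constant $C$. At rates below $C$, fairness costs exponentially little. At rates above it, some decision problem has no fair score. We also find the corresponding rate for scores that never see the protected attribute.

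## 1 Introduction

Risk scores inform decisions that are seldom a simple yes or no. A judge chooses among conditions of release, a lender among contracts, and a physician among treatments for several possible diagnoses. Since the controversy over the COMPAS risk tool [2], two demands on such scores have stood out. Calibration asks that a score mean the same thing in every group. Equal error rates ask that people with the same outcome face the same chances of each decision. When base rates differ, a single imperfect output cannot meet both demands [7, 13, 17].

Reich and Vijaykumar [18] found a way around this conflict. They require calibration of the score, and equal error rates of the decision that a rational user bases on it. For a binary outcome and a cutoff decision, they showed that this is possible when the groups' ROC curves clear a certain point. They concluded that fairness depends on having informative data. Their geometry is specific to binary problems, and it leaves a basic question open: informative compared to what?

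We show that the standard of comparison is the protected attribute itself. Imagine a machine that tries to learn a person's outcome without seeing any features. It reads the group labels of an endless stream of people who share that outcome, and it has $N$ states of memory. Theorem 3 says that every decision problem with $N$ actions has a fair score exactly when each group's features can simulate every such machine. For yes-or-no decisions, the features must be able to reproduce the error rates of classifying by group membership alone, whatever the sizes of the groups.

This equivalence lets us measure the information required. With finitely many outcomes, each additional action multiplies the required precision by the square root of an odds ratio between groups. Slightly more precision makes the cost of fairness negligible (Theorem 6). In a model with a real-valued outcome, we find the exact number of actions that the data can support.

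Section 2 proves the characterization. Section 3 derives the quantitative threshold and gives extensions. Section 4 works out two models, and the appendix contains the remaining proofs.

### 1.1 Related Work

The closest work is [18], which builds on the description of equal error rate classifiers by Hardt et al. [10]. Canetti et al. [6] and Benger and Ligett [3] study how to post-process a given calibrated score into a binary decision. Elzayn and Goldin [8] quantify the conflict between calibration and balance for a single score. We know of no earlier characterization of the information that reconciles the two criteria across general decision problems.

Our question also belongs to information design. Liang et al. [14] let a designer garble the inputs of an agent who makes a binary decision, and compare the groups' average losses. Zu et al. [20] study recommendations that are followed under several priors. Their sender observes the state, so such recommendations always exist. Here the data are imperfect, and existence is the issue.

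We use several classical ideas. Theorem 3(b) extends Blackwell's comparison of experiments [5]. Reading the multipliers of incentive constraints as a Markov chain goes back to Hart and Schmeidler [11] and Myerson [16]. Our automata are those of Hellman and Cover [12], surveyed in [4]. Lemma 8 combines their flow argument with the centroid device of Goodman and Goodman [9]. Rényi divergences also govern the comparison of two large i.i.d. samples [15], although the experiments we must simulate are not of that form.

## 2 Theoretical Results

### 2.1 Formal Setting

Let $Y$ be an outcome and $X$ a collection of features, each with values in a standard Borel space. Let $A$ be a protected attribute with finitely many values. We assume that
$$\pi_a(y)=\mathbb P(A=a\mid Y=y)>0\qquad\text{for all }a,y,$$
and we write $P_{a,y}$ for the law of $X$ given $A=a$ and $Y=y$.

A decision-maker has $N$ actions and a bounded measurable loss $\ell(d,y)$. A *tool* is a possibly randomized function of $(X,A)$. It outputs a score $\hat p$, which is a probability distribution over outcomes, and an action $D$. The tool is *fair* if
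$$\mathbb P(Y\in\cdot\mid \hat p,D,A)=\hat p,\tag{1}$$
$$D\in\arg\min_d\int\ell(d,y)\,\hat p(dy),\tag{2}$$
$$D\perp\!\!\!\perp A\mid Y.\tag{3}$$
Condition (1) is calibration within groups. Condition (2) says that the decision-maker is willing to take $D$, even after seeing $A$. Condition (3) is equality of error rates.

When the minimizer in (2) is unique, $D$ is a group-blind function of $\hat p$, as in [18]. Otherwise $D$ serves to break ties. Our impossibility statements therefore cover every tie-breaking rule, and Section 3.3.1 removes the convention from our quantitative guarantee.

We call $\ell$ *reconcilable* if it has a fair tool. We write $L^*(\ell)$ for the least expected loss of a fair tool, with $L^*(\ell)=\infty$ if there is none.

### 2.2 Relation to Impossibility Results

Suppose that a calibrated score were itself independent of $A$ given $Y$. Every decision based on it would satisfy (3), so every loss would be reconcilable for every $N$. For finitely many outcomes, letting $N\to\infty$ in Theorem 6(a) then shows that the features perfectly separate any two outcomes whose odds differ across groups. The familiar impossibility is thus one end of a scale indexed by $N$. The possibility result of [18] lies at the other end, $N=2$.

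### 2.3 Necessary and Sufficient Conditions

#### 2.3.1 Decisions Satisfying Equal Error Rates

A *kernel* $K$ assigns to each outcome $y$ a probability row vector $K_y$ over the actions. It plays the role of a confusion matrix. We identify kernels that agree almost surely. Writing $\ell_y$ for the column vector $\ell(\cdot,y)$, the expected loss of $K$ is
$$\langle K,\ell\rangle=\mathbb E[K_Y\ell_Y].$$

Let $S(a)$ be the set of kernels $K_y=\int h\,dP_{a,y}$, where the rule $h(x)$ is a probability vector over actions. The kernels of decisions satisfying (3) form the set
$$S=\bigcap_a S(a).$$
If $K\in S$, we say that the features *simulate* $K$. In Blackwell's terms, they are at least as informative as $K$ within each group.

The set $S$ is convex and contains the constant kernels. It is also weakly compact in $L^2$ of the law of $Y$. Indeed, the rules form a closed bounded convex subset of $L^2(\mathbb E[P_{a,Y}])$, and $h\mapsto K$ is a linear contraction. In particular, $S$ is closed under pointwise limits.

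#### 2.3.2 Decisions Compatible with Calibration

Call a kernel $K$ *obedient* if
$$\mathbb E\big[\pi_a(Y)K_Y(d)\big(\ell(d,Y)-\ell(d',Y)\big)\big]\le0\qquad\text{for all }a,d,d'.\tag{4}$$
The following is the usual revelation argument. Its binary case is the condition on predictive values in [18].

**Proposition 1.** *A kernel is the law of $D$ given $Y$ for some fair tool if and only if it is obedient and lies in $S$.*

*Proof.* For a fair tool, (3) puts the kernel in $S$. Conditions (1) and (2) give $\mathbb E[\ell(D,Y)-\ell(d',Y)\mid\hat p,D,A]\le0$. Integrating over $\{A=a,D=d\}$ yields (4).

Conversely, generate $D$ with kernel $K$ in every group and report $\hat p=\mathbb P(Y\in\cdot\mid D,A)$. Then (1) and (3) hold by construction, and (4) gives (2). ∎

#### 2.3.3 The Feasibility Criterion

An *$N$-state automaton* is a family $Q=(Q_a)$ of $N\times N$ stochastic matrices with positive entries. On reading the label $a$, it moves according to $Q_a$. If it reads the labels of independent people with outcome $y$, its state is a Markov chain with transition matrix
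$$Q(y)=\sum_a\pi_a(y)Q_a.$$
Let $\kappa^Q_y$ be the stationary distribution of this chain. We call $\kappa^Q$ the automaton's *limit kernel*.

We may also stop the automaton with probability $1-\theta$ before each step, where $0<\theta<1$. The stochastic matrix from initial to final state is then
$$G(y)=(1-\theta)\sum_{t\ge0}\theta^tQ(y)^t=(1-\theta)\big(I-\theta Q(y)\big)^{-1}.$$
For a kernel $B$ and a loss $\ell$, define
$$B^{Q,\theta}_y=B_y\,G(y),\qquad \ell^{Q,\theta}_y=G(y)^{-1}\ell_y.$$
Thus $B^{Q,\theta}$ describes an automaton that starts from the decision $B$ and then reads labels until it stops.

For a fixed probability vector $v$ we have $vG(y)=\theta\,vG(y)Q(y)+(1-\theta)v$. Hence
$$y\mapsto vG(y)\ \text{ is the limit kernel of the automaton }\ \big(\theta Q_a+(1-\theta)\mathbf 1v\big)_a.\tag{5}$$

Automata enter the problem because they are its Lagrange multipliers.

**Proposition 2.** *For every loss,*
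$$L^*(\ell)=\sup_{Q,\theta}\ \min_{K\in S}\ \langle K,\ell^{Q,\theta}\rangle.$$

*Proof.* Write $g_{add'}(K)$ for the left side of (4). Since $G(y)^{-1}=I+\frac{\theta}{1-\theta}(I-Q(y))$,
$$\langle K,\ell^{Q,\theta}\rangle=\langle K,\ell\rangle+\sum_a\sum_{d\ne d'}\lambda_{add'}\,g_{add'}(K),\qquad\lambda_{add'}=\frac{\theta}{1-\theta}Q_a(d,d').$$
Every strictly positive array $\lambda$ arises in this way, by taking $\theta$ close to 1. The supremum over $\lambda$ is $\langle K,\ell\rangle$ if $K$ is obedient, and is infinite otherwise. By Proposition 1, $L^*(\ell)$ is the minimum of this supremum over $K\in S$.

The expression is affine and continuous in each of $K$ and $\lambda$, with the weak topology on $S$. Both domains are convex and $S$ is compact. Under these hypotheses Sion's minimax theorem [19] lets us exchange the minimum and the supremum. ∎

**Theorem 3.** *Fix the number of actions $N$.*

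*(a) Every loss is reconcilable if and only if the features simulate the limit kernel of every $N$-state automaton.*

*(b) Let $B$ be any kernel. Then $L^*(\ell)\le\langle B,\ell\rangle$ for every loss $\ell$ if and only if the features simulate $B^{Q,\theta}$ for every $Q$ and $\theta$.*

*Proof.* We begin with (b). For each $Q$ and $\theta$,
$$\langle B,\ell\rangle=\langle B^{Q,\theta},\ell^{Q,\theta}\rangle.$$
Moreover, $\ell\mapsto\ell^{Q,\theta}$ is a bijection of the bounded losses, because $G(y)$ and its inverse are bounded uniformly in $y$. By Proposition 2, the inequality in (b) therefore holds for all $\ell$ if and only if
$$\min_{K\in S}\langle K,w\rangle\le\langle B^{Q,\theta},w\rangle\qquad\text{for all }Q,\theta\text{ and all bounded }w.$$
This holds if every $B^{Q,\theta}$ lies in $S$. If some $B^{Q,\theta}$ does not, then some $w\in L^2$ strictly separates it from the closed convex set $S$. Since kernels are uniformly bounded, a bounded approximation of $w$ still separates it, and the inequality fails.

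For (a), let $U$ be the kernel that picks an action uniformly at random. Summing (4) over $a$ and $d$, and averaging over $d'$, shows that every obedient $K$ has $\langle K,\ell\rangle\le\langle U,\ell\rangle$. So every loss is reconcilable if and only if $L^*(\ell)\le\langle U,\ell\rangle$ for all $\ell$. By (b), this means that every $U^{Q,\theta}$ lies in $S$.

By (5), each $U^{Q,\theta}$ is a limit kernel. Conversely, an automaton has positive entries, so it can be written as $(\theta Q_a+(1-\theta)\mathbf 1U)_a$ for some automaton $Q$ and some $\theta$ close to 1. The kernels $U^{Q,\theta}$ are therefore exactly the limit kernels. ∎

The benchmark $B$ may be the law, given $Y$, of an unfair decision based on entirely different data. Letting it range over all such decisions tells us when fair use of $X$ does as well as unconstrained use of those data, for every loss. Reich and Vijaykumar observed an instance of this comparison empirically, for one loss. With a single group, (b) reduces to Blackwell's theorem.

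**Remark.** Read $L^*(\ell)$ as the least loss of an obedient kernel in $S$. The last two proofs then use only that $S$ is a nonempty, convex, weakly compact set of kernels, and that the $\pi_a$ are positive functions with sum one. We use this freedom in Section 3.3.

In the main special cases the automata can be eliminated.

**Corollary 4.**

*(a) Two actions. Every loss is reconcilable if and only if, for all positive weights $u_a,v_a$, each group has a classifier that accepts people with outcome $y$ with probability*
$$\frac{\sum_a u_a\pi_a(y)}{\sum_a(u_a+v_a)\pi_a(y)}.$$

*(b) Two groups $H,L$. Let $r=\pi_H/\pi_L$. Every loss with $N$ actions is reconcilable if and only if, for all positive $c_0,\dots,c_{N-1}$, the features simulate*
$$K_y(j)=\frac{c_j\,r(y)^j}{\sum_i c_i\,r(y)^i},\qquad j=0,\dots,N-1.\tag{6}$$

*(c) Two actions and two outcomes. Let $\rho$ be the largest ratio between two groups' base odds. Every loss is reconcilable if and only if each group's optimal ROC curve lies on or above the curve*
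$$\frac{\mathrm{TPR}}{1-\mathrm{TPR}}=\rho\,\frac{\mathrm{FPR}}{1-\mathrm{FPR}}.$$

The probability in (a) belongs to a classifier that sees only $A$. It accepts group $a$ with probability $u_a/(u_a+v_a)$, in a population where that group is reweighted by $u_a+v_a$. The curve in (c) is traced by the critical point of [18] as the cutoff varies. That point is therefore the ROC point of classification by group membership, for suitable group sizes.

The information that fairness requires is also a fixed cost. It does not grow with the accuracy we want.

**Corollary 5.** *Let $X=(W,V)$, where $W$ is independent of $(V,A)$ given $Y$. Suppose that the features $V$ alone make every $N$-action loss reconcilable. Then for every such loss, some fair tool does at least as well as the best unconstrained decision based on $W$.*

## 3 Guarantees for the Loss-Minimizing Tool

Proposition 1 gives a procedure for any loss. First minimize $\langle K,\ell\rangle$ over obedient $K\in S$, which is a linear program when $X$ and $Y$ are finite. Then report $\mathbb P(Y\in\cdot\mid D,A)$. We now determine when this procedure succeeds and how little it loses.

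In this section $Y$ takes $m\ge2$ values, each with positive probability. For outcomes $y$ and $z$, let
$$\rho_{yz}=\max_{a,b}\frac{\pi_a(y)\,\pi_b(z)}{\pi_a(z)\,\pi_b(y)},\qquad\Delta_{yz}=(N-1)\log\rho_{yz}.$$
By Bayes' rule, $\rho_{yz}$ is the largest ratio between two groups' odds of $y$ against $z$. We measure the overlap of two distributions by the Bhattacharyya coefficient $\operatorname{BC}(P,P')=\int\sqrt{dP\,dP'}$.

**Theorem 6.** *For each group $a$ and outcomes $y\ne z$, put*
$$\Omega_{ayz}=\rho_{yz}^{(N-1)/2}\operatorname{BC}(P_{a,y},P_{a,z}).$$

*(a) If every $N$-action loss is reconcilable, then $\Omega_{ayz}\le1+\Delta_{yz}$ for all $a$ and $y\ne z$.*

*(b) Let $0<\varepsilon\le1$. If $\Omega_{ayz}\le\varepsilon/(2m^2)$ for all $a$ and $y\ne z$, then every $N$-action loss is reconcilable. Moreover, every loss with values in $[0,1]$ satisfies*
$$L^*(\ell)\le\mathbb E\big[\min_d\ell(d,Y)\big]+\varepsilon.$$

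The bound in (b) compares the fair tool with perfect foresight. Its constants do not depend on the number of groups. The two parts have the same exponential rate, which gives a capacity theorem.

**Corollary 7.** *Let $X$ consist of $n$ features that are i.i.d. with law $F_{a,y}$ given $A=a$ and $Y=y$. Assume that $0<\operatorname{BC}(F_{a,y},F_{a,z})<1$ for $y\ne z$, and that $Y$ is not independent of $A$. Let $N^*(n)$ be the largest $N$ for which every loss is reconcilable. Then*
$$Cn-O(1)\le N^*(n)\le Cn+O(\log n),\qquad C=\min_{a,\ \rho_{yz}>1}\frac{-2\log\operatorname{BC}(F_{a,y},F_{a,z})}{\log\rho_{yz}}.$$
*For fixed $\eta>0$ and $N\le(C-\eta)n$, the excess loss over perfect foresight is exponentially small in $n$, uniformly over losses with values in $[0,1]$.*

The numerator of $C$ is the Rényi divergence of order $1/2$.

Part (a) of Theorem 6 comes from one family of automata and is proved in the appendix. Part (b) must simulate every automaton exactly, under all $m$ outcomes at once, using only pairwise assumptions. We do this in two stages.

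### 3.1 Stage 1: Centering an Automaton

Let $T$ be a finite set, let $(\Delta_{st})_{s,t\in T}$ be nonnegative and symmetric with zero diagonal, and let $M\ge1$. Inequalities between vectors are coordinatewise. A family of probability vectors $(K_t)_{t\in T}$ is *$M$-centered* if both of the following hold.

1. $K_s\le Me^{\Delta_{st}}K_t$ for all $s,t$.
2. Suppose that $T'\subseteq T$ is nonempty and that real numbers $R_t$ satisfy $R_s+R_t\ge\Delta_{st}$ for all $s,t\in T'$, including $s=t$. Then there is a probability vector $q$, depending measurably on $R$, with $q\le Me^{R_t}K_t$ for all $t\in T'$.

The second property produces one vector that is close to all the $K_t$, from conditions on pairs only.

**Lemma 8.** *The limit kernel $(\kappa_y)_y$ of any $N$-state automaton is 1-centered for $\Delta_{yz}=(N-1)\log\rho_{yz}$.*

*Proof.* Fix $y$ and $z$, and put $\alpha=\min_a\pi_a(y)/\pi_a(z)$. Entrywise,
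$$\alpha\,Q(z)\le Q(y)\le\alpha\rho_{yz}\,Q(z).$$
Sort the states in decreasing order of $\kappa_y(i)/\kappa_z(i)$, and cut the list between two consecutive ratios $u\ge v$. In stationarity, the probability flow across the cut is the same in both directions. Call it $\Phi_y$ under $y$ and $\Phi_z>0$ under $z$. The flow out of the upper part gives $\Phi_y\ge u\alpha\Phi_z$. The flow out of the lower part gives $\Phi_y\le v\alpha\rho_{yz}\Phi_z$. Hence $u\le\rho_{yz}v$.

The sorted values of $\log(\kappa_y/\kappa_z)$ thus have gaps of at most $\log\rho_{yz}$, and range at most $\Delta_{yz}$. Their minimum is at most zero, because both vectors sum to one. This proves property 1.

Now set
$$f_y(i)=\log\kappa_y(i)-\frac1N\sum_j\log\kappa_y(j).$$
The $N$ values of $f_y-f_z$ have mean zero and gaps of at most $\log\rho_{yz}$. The largest exceeds the $j$th largest by at most $(j-1)\log\rho_{yz}$. Averaging over $j$, and arguing in the same way for the smallest, gives
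$$|f_y(i)-f_z(i)|\le\Delta_{yz}/2\qquad\text{for all }i,y,z.$$

Given numbers $R_y$ as in property 2, define $g(i)=\max_{z\in T'}\big(f_z(i)-R_z/2\big)$. Since $\Delta_{yz}\le R_y+R_z$, we have $|g(i)-f_y(i)|\le R_y/2$ for every $y\in T'$. Let $q$ be the probability vector proportional to $e^g$. Then $\log(q/\kappa_y)$ has range at most $R_y$ and minimum at most zero. So $q\le e^{R_y}\kappa_y$. ∎

### 3.2 Stage 2: Exact Simulation

**Lemma 9.** *Let $(K_t)_{t\in T}$ be $M$-centered, and let the probability measures $(P_t)_{t\in T}$ satisfy*
$$\sum_{s\ne t}e^{\Delta_{st}/2}\operatorname{BC}(P_s,P_t)\le\frac1{2M}\qquad\text{for every }t.$$
*Then a single rule $h$ satisfies $\int h\,dP_t=K_t$ for all $t$.*

*Proof.* We use a common center on ambiguous observations, and correct the resulting error on decisive ones.

Let $p_t$ be the density of $P_t$ with respect to $\sum_sP_s$, and put $T(x)=\{t:p_t(x)>0\}$. For $t\in T(x)$ define
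$$R_t(x)=\frac12\max_{s\in T(x)}\Big(\Delta_{st}+\log\frac{p_s(x)}{p_t(x)}\Big).$$
These numbers are nonnegative and satisfy $R_s+R_t\ge\Delta_{st}$. Let $q(x)$ be the vector supplied by property 2.

The decisive regions
$$E_t=\{x:\ p_t(x)>e^{\Delta_{st}}p_s(x)\text{ for all }s\ne t\}$$
are disjoint. Outside $E_t$, the maximum defining $R_t$ is attained at some $s\ne t$, and then $p_te^{R_t}=e^{\Delta_{st}/2}\sqrt{p_sp_t}$. Therefore
$$\int_{E_t^c}e^{R_t}\,dP_t\le\frac1{2M}.\tag{7}$$
In particular, $P_t(E_t)\ge1/2$.

Consider any tuple $v=(v_t)$ of probability vectors with $v_t\le2K_t$. Let $h_v$ equal $v_s$ on $E_s$, and $q(x)$ outside all the decisive regions. We claim that
$$h_v\le2Me^{R_t}K_t\qquad P_t\text{-almost everywhere on }E_t^c.$$
Where $h_v=q$, this follows from property 2. On $E_s$ with $s\ne t$ we have $R_t\ge\Delta_{st}$, so it follows from property 1.

By (7), $\int_{E_t^c}h_v\,dP_t\le K_t$. Hence
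$$v_t'=\frac1{P_t(E_t)}\Big(K_t-\int_{E_t^c}h_v\,dP_t\Big)$$
is nonnegative, sums to one, and is at most $2K_t$. The map $v\mapsto v'$ is thus a continuous map of a nonempty compact convex set to itself. By Brouwer's theorem it has a fixed point, and there $\int h_v\,dP_t=K_t$ for every $t$. ∎

*Proof of Theorem 6(b).* An increasing affine change of the loss does not affect fairness, so assume that $\ell$ has values in $[0,1]$. Let $d(w)$ be a best action for outcome $w$, and let $e_d$ be the point mass at $d$. Define the benchmark
$$B_y=\sum_w u_y(w)\,e_{d(w)},\qquad u_y(w)=(1-\varepsilon)\mathbf 1\{w=y\}+\frac\varepsilon m.$$
Its loss is at most $\mathbb E[\min_d\ell(d,Y)]+\varepsilon$. By Theorem 3(b), it suffices to simulate each $K=B^{Q,\theta}$.

We have $K_y=\sum_wu_y(w)\kappa^w_y$, where $\kappa^w_y=e_{d(w)}G(y)$. By (5) and Lemma 8, each $\kappa^w$ is 1-centered. Put $M=m/\varepsilon$, so that $1/M\le u_y(w)\le1$. Property 1 for $K$ follows term by term. Property 2 follows by using the center of any one $\kappa^w$, since $\kappa^w_y\le MK_y$. Thus $K$ is $M$-centered.

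In each group, the sum in Lemma 9 is at most $(m-1)\varepsilon/(2m^2)\le1/(2M)$. So $K\in S(a)$ for every $a$. ∎

### 3.3 Available Extensions

#### 3.3.1 Letting the decision-maker break ties

**Proposition 10.** *If the inequalities assumed in Theorem 6(b) are strict, its conclusions hold with a tool for which the set of minimizers in (2) is a function of $D$ alone.*

Any fixed way of choosing from that set then gives equal error rates and the same expected loss. The tool only needs to publish $\hat p$.

#### 3.3.2 Scores that do not see the protected attribute

The scores of [18] take $A$ as an input, which is often forbidden. Call a tool *blind* if it is a randomized function of $X$ alone. A blind fair tool must still be calibrated within every group.

**Theorem 11.** *In the setting of Corollary 7, assume that $0<\operatorname{BC}(F_{a,y},F_{b,z})<1$ whenever $(a,y)\ne(b,z)$. Let $N^*_{\rm blind}(n)$ be the largest $N$ for which every loss has a blind fair tool. Then*
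$$\lim_{n\to\infty}\frac{N^*_{\rm blind}(n)}n=\min_{a,b,\ \rho_{yz}>1}\frac{-2\log\operatorname{BC}(F_{a,y},F_{b,z})}{\log\rho_{yz}}.$$

Blindness, calibration and equal error rates can therefore all hold exactly. The only change in the rate is that outcomes must also be distinguished across groups. The hypothesis does require the features to carry some information about $A$.

#### 3.3.3 Relaxing the criteria

When a loss is not reconcilable, we can keep equal error rates and ask how much the decision-maker gains by overriding $D$. For $K\in S$, this gain is
$$\Gamma(K,\ell)=\mathbb E[\ell(D,Y)]-\min_\varphi\mathbb E[\ell(\varphi(D,A),Y)].$$
It vanishes exactly when $K$ is obedient.

**Proposition 12.** *With $\operatorname{TV}$ denoting total variation distance,*
$$\sup_{0\le\ell\le1}\ \min_{K\in S}\Gamma(K,\ell)=\sup_Q\ \min_{K\in S}\ \mathbb E\big[\operatorname{TV}\big(K_Y,\,K_YQ(Y)\big)\big].$$
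*If each group's features can simulate $t$ independent labels drawn from $\pi(Y)$, this quantity is at most $1/(t+1)$ for every $N$.*

## 4 Applications

### 4.1 Predicting a graded outcome

Let $Y\in\{1,\dots,m\}$ be a grade of severity. Suppose that there are two groups, with $\pi_H(y)/\pi_L(y)$ proportional to $e^{\delta y}$ for some $\delta>0$. In both groups, let $X$ be normal with mean $sY$ and variance one. Then $\rho_{yz}=e^{\delta|y-z|}$, and the overlap of two grades is $e^{-s^2(y-z)^2/8}$.

By Theorem 6, every $N$-action loss is reconcilable if
$$(N-1)\delta\le s^2/4-2\log(2m^2).$$
Some such loss is not reconcilable if
$$(N-1)\delta>s^2/4+2\log\big(1+(N-1)\delta\big).$$
For large $s$, the data support about $s^2/(4\delta)$ actions.

### 4.2 Predicting a real-valued outcome

Now let $Y$ be a continuous quantity, such as capacity to repay. Suppose that it is normal with variance one, with mean $0$ in group $L$ and mean $\delta>0$ in group $H$. We observe $X=Y+\sigma\xi$, where $\sigma>0$ and $\xi$ is independent of $(Y,A)$.

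**Proposition 13.** *If $\xi$ has density $e^{-|x|}/2$, then every $N$-action loss is reconcilable if and only if*
$$(N-1)\,\sigma\delta\le1.$$
*If $\xi$ is standard normal, then for every $\sigma>0$ some two-action loss is not reconcilable.*

For continuous outcomes, a small prediction error is therefore not enough. The shape of the error matters too.

## 5 Conclusion

Calibration and equal error rates can be reconciled across all $N$-action decisions exactly when the features reveal as much about the outcome as $N$ states of memory can extract from the protected attribute. This explains the binary condition of [18], extends it to general decision problems, and fixes the rate at which more data support finer decisions.

Our results assume a known population distribution. The lower bounds concern exact criteria and the hardest loss, so a particular loss may need less information. Proposition 2 gives its exact value. The results do not address other notions of fairness, such as equal predictive values of the decisions.

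## References

1. V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8, 1989.
2. J. Angwin, J. Larson, S. Mattu and L. Kirchner. Machine bias. *ProPublica*, 2016.
3. E. Benger and K. Ligett. Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285.
4. T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.
5. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.
6. R. Canetti, A. Cohen, N. Dikkala, G. Ramnarayan, S. Scheffler and A. Smith. From soft classifiers to hard decisions: how fair can we be? arXiv:1810.02003.
7. A. Chouldechova. Fair prediction with disparate impact. *Big Data* 5, 2017.
8. H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217.
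9. A. W. Goodman and R. E. Goodman. A circle covering theorem. *American Mathematical Monthly* 52, 1945.
10. M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. arXiv:1610.02413.
11. S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research* 14, 1989.
12. M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.
13. J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807.
14. A. Liang, J. Lu, X. Mu and K. Okumura. Algorithm design: a fairness-accuracy frontier. arXiv:2112.09975.
15. X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.
16. R. Myerson. Dual reduction and elementary games. *Games and Economic Behavior* 21, 1997.
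17. G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Weinberger. On fairness and calibration. arXiv:1709.02012.
18. C. Lazar Reich and S. Vijaykumar. A possibility in algorithmic fairness: can calibration and equal error rates be reconciled? *FORC*, 2021. arXiv:2002.07676.
19. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics* 8, 1958.
20. Y. Zu, K. Iyer and H. Xu. Learning to persuade on the fly: robustness against ignorance. arXiv:2102.10156.

## A Appendix

### A.1 Proof of Corollary 4

(a) Consider a two-state automaton that, on label $a$, enters the accepting state with probability $u_a$ and leaves it with probability $v_a$. Its stationary acceptance probability is the stated ratio. A common rescaling of the weights leaves the ratio unchanged, so all positive weights occur. Now apply Theorem 3(a).

(b) Suppose that every loss is reconcilable. For small $\eta>0$, let label $H$ move state $j$ to $j+1$ with probability $\eta c_{j+1}$. Let label $L$ move $j+1$ to $j$ with probability $\eta c_j$. Otherwise the state stays fixed. The resulting chain is irreducible for every $y$, and detailed balance shows that its stationary distribution is (6).

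Mixing each transition matrix with a little of the uniform matrix gives an automaton with positive entries. As the mixing weight tends to zero, the stationary distributions converge to (6), by uniqueness. Since $S$ is closed under pointwise limits, it contains (6).

Conversely, suppose that $S$ contains all the kernels (6), and let $Q$ be any automaton. The Markov chain tree theorem [1] says that $\kappa^Q_y(i)$ is proportional to a sum over spanning trees directed toward $i$. Each tree contributes the product of the transition probabilities on its $N-1$ edges. Since $Q(y)=\pi_L(y)(Q_L+r(y)Q_H)$,
$$\kappa^Q_y(i)\ \propto\ \sum_{j=0}^{N-1}t_{ij}\,r(y)^j$$
for positive constants $t_{ij}$. Put $c_j=\sum_it_{ij}$. Simulate $j$ according to (6), and then output $i$ with probability $t_{ij}/c_j$. This simulates $\kappa^Q$.

(c) The ratio $\pi_a(1)/\pi_a(0)$ is proportional to the base odds of group $a$. So for the classifiers in (a), the acceptance odds at $y=1$, divided by those at $y=0$, lie in $[1/\rho,\rho]$. Concentrating $u$ on a group with the highest base rate and $v$ on a group with the lowest gives every point of the stated curve in the limit. The condition is therefore necessary.

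Conversely, $S(a)$ is convex, contains the diagonal, and is closed under exchanging the two actions. If its upper boundary lies on or above the curve, it contains every point with odds ratio in $[1/\rho,\rho]$. ∎

### A.2 Proof of Corollary 5

Let $B$ be the kernel of a decision based on $W$. Then $B^{Q,\theta}_y=\sum_dB_y(d)\,e_dG(y)$. By (5) and Theorem 3(a), $V$ simulates each kernel $e_dG$ in every group. Draw $d$ using $W$, and then simulate $e_dG$ using $(V,A)$. By conditional independence, the result has kernel $B^{Q,\theta}$ in every group. Theorem 3(b) applies. ∎

### A.3 Proofs of Theorem 6(a) and Corollary 7

Fix $a,y,z$ and put $\gamma=e^{\Delta_{yz}}$. If $\gamma=1$, the claim is just $\operatorname{BC}\le1$. Otherwise choose groups $H,L$ such that $r=\pi_H/\pi_L$ has $r(y)/r(z)=\rho_{yz}$.

The construction in A.1(b), with all other labels leaving the state fixed, shows that $S$ contains the kernels (6). Let all the weights except $c_0$ and $c_{N-1}$ tend to zero. For each $t>0$ we obtain a classifier for group $a$ whose acceptance odds are $t\gamma$ at $y$ and $t$ at $z$.

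Let $p$ and $q$ be densities of $P_{a,y}$ and $P_{a,z}$. For $\lambda>0$,
$$\int\min(p,\lambda q)\le P_{a,y}(\text{reject})+\lambda P_{a,z}(\text{accept})\le\frac1{t\gamma}+\lambda t.$$
Taking $t=(\lambda\gamma)^{-1/2}$ bounds the integral by $2\sqrt{\lambda/\gamma}$. It is also at most $\min(1,\lambda)$. The identity
$$\sqrt{pq}=\frac14\int_0^\infty\min(p,\lambda q)\,\lambda^{-3/2}\,d\lambda$$
now gives
$$\operatorname{BC}(P_{a,y},P_{a,z})\le\frac14\left(\int_0^{1/\gamma}\frac{d\lambda}{\sqrt\lambda}+\int_{1/\gamma}^{\gamma}\frac{2\,d\lambda}{\lambda\sqrt\gamma}+\int_\gamma^\infty\frac{d\lambda}{\lambda^{3/2}}\right)=\frac{1+\log\gamma}{\sqrt\gamma}.$$
This proves Theorem 6(a).

For Corollary 7, recall that $\operatorname{BC}$ is multiplicative over independent coordinates. If $\rho_{yz}>1$, then
$$\Omega_{ayz}\le\rho_{yz}^{(N-1-Cn)/2},$$
with equality for a triple attaining $C$. If $\rho_{yz}=1$, then $\Omega_{ayz}$ decays exponentially in $n$, whatever $N$ is. Theorem 6(b) gives the lower bound on $N^*(n)$ and the claim about excess loss. For a triple attaining $C$, Theorem 6(a) gives $N\le Cn+O(\log(N+1))$. This forces $N=O(n)$, and hence $N\le Cn+O(\log n)$. ∎

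### A.4 Proof of Proposition 10

Keep $S$ unchanged, but split each label $a$ into labels $(a,w)$, one for each outcome $w$, with
$$\pi_{a,w}(y)=\pi_a(y)\,\frac{1+\tau\mathbf 1\{y=w\}}{m+\tau}.$$
This multiplies each $\rho_{yz}$ by at most $(1+\tau)^2$, so the hypothesis of Theorem 6(b) still holds for small $\tau>0$. By the Remark after Theorem 3, the proof of Theorem 6(b) gives a kernel $K\in S$ that meets the loss bound and is obedient for the new labels.

Fix $a,d,d'$ and put
$$g(y)=\mathbb P(Y=y)\,\pi_a(y)K_y(d)\big(\ell(d,y)-\ell(d',y)\big).$$
Obedience says that $\sum_yg(y)+\tau g(w)\le0$ for every $w$. Summing over $w$ gives $\sum_yg(y)\le0$, so $K$ is obedient for the original groups. Use the tool of Proposition 1.

Suppose that $d'$ ties with $d$ when $D=d$ and $A=a$. Then $\sum_yg(y)=0$, so every $g(w)\le0$, and hence every $g(w)=0$. Thus $K_y(d)(\ell(d,y)-\ell(d',y))=0$ for all $y$. The same tie therefore occurs in every group. ∎

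### A.5 Proof of Theorem 11

Write $C_{\rm blind}$ for the claimed limit.

*Upper bound.* Let $S_0$ be the set of kernels that a single rule $h(X)$ produces in all groups. It is nonempty, convex and compact, being a linear image of a weakly compact convex set of rules. If every loss has a blind fair tool, then every loss has an obedient kernel in $S_0$. By the Remark after Theorem 3, $S_0$ contains every limit kernel.

The classifiers in A.3 can now be chosen independently of the group. The bound proved there therefore applies to $\operatorname{BC}(P_{a,y},P_{b,z})$ for all $a,b$. It follows that $N^*_{\rm blind}(n)\le C_{\rm blind}\,n+O(\log n)$.

*Lower bound.* Let there be $k$ groups, and let $N\le(C_{\rm blind}-\eta)n$ for a fixed $\eta>0$. We represent $A$ as a noisy copy of an artificial label $J$. For small $\tau>0$, set
$$\mathbb P(J=j\mid Y=y)=\pi'_j(y)=\frac{\pi_j(y)-\tau/k}{1-\tau},$$
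$$\mathbb P(A=a\mid J=j,Y)=\beta_j(a)=(1-\tau)\mathbf 1\{a=j\}+\tau/k.$$
This is consistent with the law of $(Y,A)$. Let $\omega_{a,y}(j)=\pi'_j(y)\beta_j(a)/\pi_a(y)$ be the law of $J$ given $(A,Y)$, and let $\omega_0>0$ be its least entry over all $a,y,j$.

Let $S_1$ be the set of kernels $K$ for which a single rule based on $X$ outputs a pair $(D,J)$ with law $K_y\otimes\omega_{a,y}$ under every $P_{a,y}$. Like $S_0$, this set is convex and compact. We claim that for large $n$ it contains every limit kernel $\kappa$ for the labels $\pi'$.

Index the family $\kappa_y\otimes\omega_{a,y}$ by the pairs $(a,y)$. Put $\Delta_{(a,y),(b,z)}=(N-1)\log\rho'_{yz}$, where $\rho'$ is computed from $\pi'$. This family is $(1/\omega_0)$-centered. Property 1 follows directly from Lemma 8. For property 2, apply Lemma 8 with $R_y$ equal to the least of the given $R_{(a,y)}$, and take the product of the resulting center with the uniform law on $J$.

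As $\tau\to0$ we have $\rho'\to\rho$, and $\rho'_{yz}=1$ whenever $\rho_{yz}=1$. For a fixed small $\tau$, all the sums in Lemma 9 therefore tend to zero as $n\to\infty$. This proves the claim.

By the Remark after Theorem 3, every loss has a kernel $K\in S_1$ that is obedient for $\pi'$. Generate $(D,J)$ from $X$ accordingly. The joint law of $(Y,A,D,J)$ is
$$\mathbb P(Y=y)\,\pi'_j(y)\,K_y(d)\,\beta_j(a).$$
Hence $Y$ is independent of $A$ given $(D,J)$. The blind score $\hat p=\mathbb P(Y\in\cdot\mid D,J)$ thus satisfies (1). Obedience for $\pi'$ gives (2), and the common kernel $K$ gives (3). ∎

### A.6 Proof of Proposition 12

Write $KQ$ for the kernel $y\mapsto K_yQ(y)$. A randomized override $\varphi$ is a family of stochastic matrices $(Q_a)$, and families with positive entries are dense among these. So $\Gamma(K,\ell)=\sup_Q\langle K-KQ,\ell\rangle$.

Apply the minimax theorem first in $(K,Q)$ and then in $(K,\ell)$. This gives
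$$\sup_\ell\min_K\Gamma(K,\ell)=\sup_Q\sup_\ell\min_K\langle K-KQ,\ell\rangle=\sup_Q\min_K\sup_\ell\langle K-KQ,\ell\rangle.$$
The innermost supremum over $0\le\ell\le1$ is the expected total variation distance.

With $t$ simulated labels we can run the automaton for a uniformly random number of steps between $0$ and $t$. This produces $K_y=\frac1{t+1}\sum_{s=0}^te_1Q(y)^s$. Then $K_y-K_yQ(y)=(e_1-e_1Q(y)^{t+1})/(t+1)$, which gives the bound. ∎

### A.7 Proof of Proposition 13

Here $r(y)$ is proportional to $e^{\delta y}$. By Corollary 4(b), we must simulate every kernel $K_y(j)\propto c_je^{j\delta y}$. These kernels are smooth in $y$, with bounded derivatives.

The Laplace density $f$ of $\sigma\xi$ has the property that $f-\sigma^2f''$ is the unit point mass at zero. If $K=h*f$, it follows that $K-\sigma^2K''=h\ge0$. Conversely, if $K-\sigma^2K''\ge0$, then this function sums to one over the actions and defines a rule $h$ with $h*f=K$.

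Let $\bar\jmath$ and $v$ be the mean and variance of $j$ under $K_y$. Differentiating twice in $y$ gives
$$K''_y(j)=\delta^2\big((j-\bar\jmath)^2-v\big)K_y(j).$$
The factor $(j-\bar\jmath)^2-v$ is at most $(N-1)^2$. It approaches this value when $j=N-1$ and $K_y$ concentrates on $0$. So all the kernels can be simulated exactly when $\sigma^2\delta^2(N-1)^2\le1$.

With normal noise, $h*f$ extends to an entire function for every bounded $h$. If every two-action loss were reconcilable, some entire function $F$ would equal $e^{\delta y}/(1+e^{\delta y})$ almost everywhere on the real line. Then $(1+e^{\delta y})F(y)=e^{\delta y}$ would hold on the whole complex plane. This fails at $y=i\pi/\delta$. ∎
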